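# PATIENT QUANTUM LEARNING OF MAJORITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hunziker, Meyer, Park, Pommersheim and Rothstein learn the $n$-bit MAJORITY concept class with $O(\sqrt n)$ quantum membership and equivalence queries. We prove that the number of queries needed to learn it with certainty is
$$\frac1\pi\ln n+\Theta\bigl((\ln n)^{1/3}\bigr).$$
Our algorithm, "Patient Learning", uses membership queries only. The lower bound holds even if the student may compare Hamming distances with arbitrary thresholds, and its leading term persists for every fixed positive success probability. We also determine, up to a constant factor, the complexity of learning a Hamming ball of any radius.

*Key words:* quantum algorithms, concept learning, hidden shift, arcsine law.

## 1. Introduction

Few oracle problems are understood so well that we know the leading constant in their quantum query complexity. Unstructured search is one [1,2], and ordered search has recently become another [3,4]. In this paper we add a problem from concept learning to the list.

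For $a\in\mathbb Z_2^n$, the *concept* $m_a$ takes the value 1 at $x$ if $\mathrm{wt}(a-x)\le n/2$, and 0 otherwise. In the MAJORITY problem a student must identify $a$. A *membership oracle* evaluates $m_a$, and an *equivalence oracle* tests a guess for $a$. Classically, $\Omega(n)$ queries are necessary. Hunziker, Meyer, Park, Pommersheim and Rothstein introduced the problem, and solved it by Amplified Impatient Learning with $O(\sqrt n)$ quantum queries to the two oracles [5, Theorem 7.1].

We know of no better published bound. MAJORITY is a Boolean hidden shift problem [6], and the general upper bounds conjectured in [5] are now theorems (see [7]), but those bounds give nothing below $n$ here. The closest work concerns the majority of a hidden *set* of $k$ variables. For that problem Belovs obtained $O(k^{1/4})$ queries [8], and Krivcenko, Nguyen and de Wolf have found the bounded-error complexity to be $\Theta(\log k)$ [9].

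We show that $\frac1\pi\ln n+O((\ln n)^{1/3})$ membership queries learn MAJORITY without error, and that neither the constant $1/\pi$ nor the exponent $1/3$ can be lowered. The idea is to follow the Fourier degree of the student's state, regarded as a function of $a$. This degree must first grow from $0$ to order $n$, and then concentrate within order $\sqrt n$ of $n/2$. Each stage costs about $\frac1{2\pi}\ln n$ queries.

In §2 we find a condition under which one query converts one distribution of degrees into another. In §3 we solve a transport problem on the real line, and in §4 we reduce both stages to it. In §5 we prove that all algorithms obey a matching speed limit, which yields the main theorem in §6. In §7 we treat Hamming balls of any radius, a family running from Grover's problem to MAJORITY. We close in §8 with two conjectures.

## 2. Formalization by Fourier profiles

An oracle adds its answer to a response qubit. In the Hadamard basis of that qubit it acts either trivially or by a sign. Between queries we allow any isometry independent of $a$, and we count only queries. Throughout, $n$ is large,
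$$L=\ln n,\qquad \ell=L^{1/3},\qquad J=n/2,$$
and $c,C$ are positive absolute constants whose values may change.

Let $\mathcal H$ be the $L^2$ space of the uniform probability measure on $\mathbb Z_2^n$. Let $K$ multiply the character $(-1)^{a\cdot S}$ by $\mathrm{wt}(S)$, and let $W$ multiply $\phi(a)$ by $\mathrm{wt}(a)$. Let $U_r$ be $+1$ where $W\le r$ and $-1$ elsewhere.

The operators $K-J$ and $W-J$ are perpendicular components of the total spin of $n$ qubits. Hence $\mathcal H$ is an orthogonal sum of irreducible representations of $SU(2)$, which we call *sectors*. Their dimensions are $N+1$ for $N=n,n-2,\dots$, and all of these occur. On a sector, $K-\frac{n-N}2$ and $W-\frac{n-N}2$ act as $K$ and $W$ do on symmetric functions of $N$ bits.

**Definition.** The *profile* of a scalar or vector valued function $\phi$ on $\mathbb Z_2^n$ is $p(k)=\sum_{\mathrm{wt}(S)=k}\|\hat\phi(S)\|^2$. A family of states $a\mapsto\psi_a$ is *isotropic* with profile $p$ if
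$$\langle\psi_a|\psi_{a'}\rangle=\sum_S\frac{p(\mathrm{wt}(S))}{\binom n{\mathrm{wt}(S)}}(-1)^{S\cdot(a+a')}.$$

Two isotropic families with the same profile have the same Gram matrix, so they differ by an isometry independent of $a$. Every algorithm begins with profile $\delta_0$. An orthonormal family has the binomial profile $b(k)=2^{-n}\binom nk$.

Until Theorem 4.3, let $n=2m+1$ be odd. For a measure $p$ on $\{0,\dots,n\}$, put $F_p(z)=\sum_kp(k)/(z-k)$. Put $\sigma(z)=(-1)^{\lfloor z\rfloor}$.

**Definition.** Probability distributions $p$ on the even integers and $p'$ on the odd integers of $[0,n]$ are *adjacent* if $\sigma\,(F_p-F_{p'})\ge0$ at every non-integer point of $(0,n)$.

Let $A_0$ and $A_1$ be the products of $z-k$ over the even and the odd $k\in[0,n]$, respectively. Extend $b$ to real arguments by the gamma function. Partial fractions and the reflection formula give, for polynomials $Q$ of degree at most $n$,
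$$\sum_k\frac{(-1)^kb(k)Q(k)}{z-k}=H(z)Q(z),\qquad H=-\frac{2^{-n}n!}{A_0A_1}=\frac{\pi b(z)}{\sin\pi z}.\tag{2.1}$$

**Proposition 2.1.** *If $p$ and $p'$ are adjacent, one membership query converts an isotropic family with either profile into an isotropic family with the other.*

*Proof.* Write the Fourier coefficients of a symmetric function of $N$ bits, $N$ odd, as $2^{-N/2}h(\mathrm{wt}(S))$. Its profile is $2^{-N}\binom Nk|h(k)|^2$. For the indicator of the strings of weight $w$, the function $h$ is a Krawtchouk polynomial of degree $w$. Thus $U_{(N-1)/2}$ fixes every polynomial $h$ of degree at most $(N-1)/2$. It negates $(-1)^kh$, since multiplication by $(-1)^k$ complements the argument. Therefore it interchanges the restrictions of $h$ to the even and to the odd integers.

Define $Q$ by $F_p-F_{p'}=HQ$. Since $p$ and $p'$ have equal mass, $Q$ is a polynomial of degree at most $2m$. It is nonnegative on $[0,n]$, and $p+p'=bQ$ at the integers. By Lukács' theorem [10, §1.21], any such polynomial has the form
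$$Q=h_0^2+z(n-z)h_1^2,\qquad \deg h_0\le m,\quad\deg h_1\le m-1,$$
with $h_0,h_1$ real. Now $k(n-k)\binom nk=n(n-1)\binom{n-2}{k-1}$. We may therefore use $h_0$ in a sector with $N=n$, and a multiple of $h_1(\cdot+1)$ in a sector with $N=n-2$. Restricting to one parity gives $\phi_0,\phi_1\in\mathcal H$ whose profiles sum to $p$, while those of $U_m\phi_0,U_m\phi_1$ sum to $p'$.

With $\tau$ ranging over permutations of the coordinates, the family
$$\psi_a=(2^nn!)^{-1/2}\sum_{x,i,\tau}\phi_i(\tau(a+x))\,|x,i,\tau\rangle$$
is isotropic with profile $p$. Up to a global sign, a query replaces $\phi_i$ by $U_m\phi_i$. Since $U_m^2=I$, the conversion also runs backwards. ∎

**Remark.** Describing invariant algorithms by sequences of nonnegative polynomials is an idea of Farhi, Goldstone, Gutmann and Sipser, who used it for ordered search [11]. Fourier coefficients of the form $P(k)+(-1)^kQ(k)$ also underlie the adversary solution in [9].

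## 3. Motion on a line

Let $\Lambda(u)=(1+\tanh u)/2$. For probability measures $\mu,\mu'$ on $\mathbb R$, set
$$X=\operatorname{sech}*\mu,\qquad X'=\operatorname{sech}*\mu',\qquad D=\Lambda*(\mu-\mu').$$

**Definition.** The pair $(\mu,\mu')$ is a *$\delta$-step* if $|D|\le\sqrt{XX'}-\delta(X+X')$ everywhere.

In §4 each step will cost one query. We show here that a wide, smooth distribution can advance by almost $\pi$ in a single step.

**Proposition 3.1.** *(i) If $\mu'$ arises from $\mu$ by moving mass distances at most $1/4$, then $(\mu,\mu')$ is a $\frac14$-step.*

*(ii) The point masses at the ends of an interval of length $R$ are joined by $R/\pi+O(\ell+R/\ell^2)$ successive $\ell^{-2}$-steps, through measures supported in that interval.*

*Proof.* (i) We have $\Lambda'\le\frac12\operatorname{sech}$ and $|(\ln\operatorname{sech})'|\le1$. Hence $|D|\le\frac18e^{1/4}X<0.17X$, and $e^{-1/4}\le X'/X\le e^{1/4}$. The latter gives $\sqrt{XX'}-\frac14(X+X')>0.43X$.

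(ii) For $0<v\le\pi$, define even probability densities
$$\kappa(u)=\frac{\operatorname{sech}u}\pi,\qquad \kappa_v(u)=\frac{\Lambda(u+v/2)-\Lambda(u-v/2)}v=\frac{\sinh v}{v(\cosh2u+\cosh v)}.$$
The function $\Phi_v(u)=\int(y-u)_+(\kappa-\kappa_v)(y)\,dy$ is even and satisfies $\Phi_v''=\kappa-\kappa_v$. We first prove that
$$c_1\kappa\le\Phi_v\le2\kappa\tag{3.1}$$
for an absolute constant $c_1>0$. The upper bound follows, for $u\ge0$, by dropping $\kappa_v$ and using $e^{-u}\le\operatorname{sech}u\le2e^{-u}$.

For the lower bound, observe that $\kappa_v$ is the density of $Y+vZ$, where $Y$ has density $\Lambda'$ and $Z$ is independent and uniform on $[-\frac12,\frac12]$. Convexity gives $\Phi_v\ge\Phi_\pi$. The sign of $\Phi_\pi''$ is that of
$$2\cosh^2u-\sinh\pi\cosh u+\cosh\pi-1,$$
which is successively $+,-,+$ on $(0,\infty)$. Since $\Phi_\pi'$ vanishes at $0$ and at $\infty$, the function $\Phi_\pi$ first increases and then decreases to zero.

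Moreover $\int|y|\kappa=\frac4\pi(1-\frac19+\frac1{25}-\cdots)>\frac{32}{9\pi}$, whereas
$$\mathbb E|Y+\pi Z|\le\frac{\pi^2/4+\mathbb EY^2}\pi=\frac\pi3<\frac{32}{9\pi}.$$
So $\Phi_\pi(0)>0$, and $\Phi_\pi$ is positive everywhere. As $\Phi_\pi/\kappa\to1$ at infinity, (3.1) follows.

Fix an integer $d\ge3$ with $c_1(d-1)\ge\pi^2/8$. On $|s|\le\pi\ell/2$ put
$$w(s)=\cos^d(s/\ell),\qquad w_2(s)=\ell^{-2}\cos^{d-2}(s/\ell),$$
and extend both by zero. Let $\mu,\mu'$ have densities $w(s\pm v/2)$; their common normalization does not affect the inequality to be proved. Then $D=v\kappa_v*w$. On the support of $w$, convexity gives
$$\sqrt{w(s+v/2)w(s-v/2)}=\Bigl(\cos^2\frac s\ell-\sin^2\frac v{2\ell}\Bigr)_+^{d/2}\ge w(s)-\frac{\pi^2d}8w_2(s).$$
By Cauchy–Schwarz, $\sqrt{XX'}\ge\pi\kappa*(w-\frac{\pi^2d}8w_2)$. On the other hand, $w''=d(d-1)w_2-d^2\ell^{-2}w$, so (3.1) gives
$$(\kappa-\kappa_v)*w=\Phi_v*w''\ge\frac{\pi^2d}8\,\kappa*w_2-2d^2\ell^{-2}\,\kappa*w.$$
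Combining these,
$$\pi\kappa_v*w\le\sqrt{XX'}+2d^2\ell^{-2}\,\pi\kappa*w.$$
The functions $X$, $X'$ and $\pi\kappa*w$ agree within a factor $e^\pi$. Thus $0\le D\le\frac v\pi(1+O(\ell^{-2}))\sqrt{XX'}$, and translation by $v=\pi-C\ell^{-2}$ is an $\ell^{-2}$-step for a suitable $C$.

If $R\le\pi\ell$, part (i) suffices. Otherwise, use (i) to spread the first point mass into a translate of $w$ in $O(\ell)$ steps. Translate by $v$ as often as the interval permits, and then gather the mass at the far end in $O(\ell)$ further steps. ∎

## 4. Patient learning

Our profiles are built from the discrete arcsine law and its mirror image,
$$\alpha_0(2i)=4^{-m}\binom{2i}i\binom{2m-2i}{m-i},\qquad\alpha_1(k)=\alpha_0(n-k).$$
These live on the even and the odd integers, respectively. Comparing residues shows that their transforms $G_i=F_{\alpha_i}$ are
$$G_0=\frac{A_1}{(z-n)A_0},\qquad G_1=\frac{A_0}{zA_1}.$$
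On $(0,n)$ these have signs $\sigma$ and $-\sigma$, and $|G_0G_1|=\rho^{-2}$, where $\rho=\sqrt{z(n-z)}\le J$. Consequently, if $F_p=R_0G_0+S_0$ and $F_{p'}=R_1G_1+S_1$ with $R_0,R_1\ge0$, then
$$\sigma\,(F_p-F_{p'})\ge\frac{2\sqrt{R_0R_1}}\rho-|S_0-S_1|.\tag{4.1}$$

Off $[0,n]$, write $G_0=V/\sqrt{z(z-n)}$ and $G_1=V^{-1}/\sqrt{z(z-n)}$, with $V(\infty)=1$. Taking the logarithm of $G_0/G_1$ gives
$$\ln V(z)=-\frac12\int_0^n\frac{\sigma(t)\,dt}{z-t}.$$
For $\lambda,y>0$ we obtain
$$0\le\ln V(-\lambda)\le\frac1{2\lambda},\qquad|\ln V(J+\mathrm iy)|\le\frac{1+\pi}{2y},\qquad|V(J+\mathrm iy)|=1.\tag{4.2}$$
The first bound is an alternating series estimate. The second follows by integrating by parts, since $0\le\int_0^t\sigma\le1$. The equality follows from the mirror symmetry.

We use two families of probability distributions, one for each stage:
$$p^i_\lambda(k)\propto\frac{\alpha_i(k)}{k+\lambda},\qquad q^i_y(k)=\frac{\alpha_i(k)}{Z_y\,((k-J)^2+y^2)}.$$
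Here $Z_y$ is a normalizing constant. Write $\xi=z-J$, and let $M^i_y$ be the mean of $k-J$ under $q^i_y$. Partial fractions give
$$F_{p^i_\lambda}=\frac{G_i(z)}{(z+\lambda)|G_i(-\lambda)|}+\frac1{z+\lambda},\qquad F_{q^i_y}=\frac{G_i(z)}{Z_y(\xi^2+y^2)}+\frac{\xi+M^i_y}{\xi^2+y^2}.\tag{4.3}$$
Since $G_0(J+\mathrm iy)=-Z_y(M^0_y+\mathrm iy)$ and $M^1_y=-M^0_y$, (4.2) implies, for $y\ge3$,
$$Z_y^{-1}\ge y\sqrt{y^2+J^2},\qquad|M^i_y|=y\,|\tan\arg V(J+\mathrm iy)|\le3.\tag{4.4}$$

Label $p_\lambda^i$ by $s=\frac12\ln\frac\lambda{\lambda+n}$, and $q_y^i$ by $s=\frac12\ln\frac{y^2}{y^2+J^2}$. In both families we include the limit $s=0$, which is $\alpha_i$. A probability measure on labels then defines a mixture in either family.

**Proposition 4.1.** *Let $(\mu,\mu')$ be a $\delta$-step with $0<\delta\le\frac14$. The mixtures $\int p^0d\mu$ and $\int p^1d\mu'$ are adjacent if both measures are supported on labels with $\lambda\ge1/(8\delta)$. The mixtures $\int q^0d\mu$ and $\int q^1d\mu'$ are adjacent if both are supported on labels with $y\ge2/\delta$.*

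*Proof.* With $u=\frac12\ln\frac z{n-z}$, direct substitution gives
$$\frac{\sqrt{\lambda(\lambda+n)}}{z+\lambda}=\cosh u\operatorname{sech}(u-s),\qquad\frac{\sqrt{z(n-z)}}{z+\lambda}=2\cosh u\,\Lambda(u-s)-e^u.\tag{4.5}$$
For the first family, (4.2) and (4.3) therefore give
$$R_0\ge e^{-4\delta}X\cosh u,\qquad R_1\ge X'\cosh u,\qquad\rho|S_0-S_1|=2|D|\cosh u.$$
Since $e^{-2\delta}\sqrt{XX'}\ge\sqrt{XX'}-\delta(X+X')$, the right side of (4.1) is nonnegative.

For the second family, apply (4.5) with $(z,n,\lambda)$ replaced by $(\xi^2,J^2,y^2)$, so that $u=\ln(|\xi|/\rho)$. By (4.3) and (4.4),
$$R_0\ge X\cosh u,\qquad R_1\ge X'\cosh u,\qquad\rho|S_0-S_1|\le\Bigl(2|D|+\frac{3\delta}2(X+X')\Bigr)\cosh u.$$
Again the right side of (4.1) is nonnegative. The point $\xi=0$ follows by continuity. ∎

It remains to enter the first family and to leave the second, both without error. Let $b^0$ and $b^1$ be the restrictions of $2b$ to the even and to the odd integers.

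**Proposition 4.2.** *Chains of $O(1)$ adjacent distributions join $\delta_0$ to $p^0_1$, and each of $q^0_{\sqrt n},q^1_{\sqrt n}$ to $b^0$.*

*Proof.* Formula (4.3) remains valid for $p^1_0$. It gives $F_{\delta_0}-F_{p^1_0}=-G_1/(z|G_1(0)|)$, so these two distributions are adjacent. By (4.1), $p^1_0$ is adjacent to $p^0_1$ provided
$$\frac{n-z}{z+1}\le\frac4{|G_0(-1)G_1(0)|}.$$
This holds because $|G_1(0)|\le2|G_1(-1)|$ and $G_0(-1)G_1(-1)=1/(n+1)$.

For the other end, write $q^i=q^i_{\sqrt n}$ and $\nu=\sqrt n/(\xi^2+n)$, and define
$$I=\sum_kb(k)\frac{1-\cos\pi(z-k)}{z-k}=\int_0^\pi\cos^n(\vartheta/2)\sin(\xi\vartheta)\,d\vartheta.$$
By (2.1),
$$F_{b^0}=I+(1+\cos\pi z)H,\qquad F_{b^1}=I-(1-\cos\pi z)H.$$
We have $|I|\le C/\sqrt n$. The derivative of $\cos^n(\vartheta/2)$ has total variation $O(\sqrt n)$, so two integrations by parts also give $|I-1/\xi|\le C\sqrt n/\xi^2$. Together these show that $|I-\xi/(\xi^2+n)|\le C\nu$. Hence (4.3) and (4.4) give
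$$F_{q^i}=RG_i+I+e_i,\qquad R\ge J\nu,\quad|e_i|\le C\nu,\quad|e_0-e_1|\le6\nu/\sqrt n.$$

Put $r^i_\eta=(1-\eta)b^i+\eta q^i$. The terms containing $H$ have the favourable sign, so
$$\sigma\,(F_{r^0_\eta}-F_{r^1_{\eta'}})\ge\bigl(2\sqrt{\eta\eta'}-C|\eta-\eta'|-6\eta/\sqrt n\bigr)\nu.$$
This is nonnegative when $|\eta'/\eta-1|\le c$. For any fixed $\eta\in(0,1]$ we can thus pass from $q^0$ or $q^1$ to $r^0_\eta$ in $O(1)$ moves.

We finish by finding a common neighbour of $r^0_\eta$ and $b^0$. Let $E$ be the set of even $k$ with $|k-J|\le\sqrt n$, and put
$$h(z)=A_0(z)\sum_{k\in E}\frac1{|A_0'(k)|(z-k)}.$$
This polynomial has degree at most $m$. It equals $\pm1$ on $E$ and vanishes at the other even integers of $[0,n]$. Let $Q$ be $1+h^2$ plus the squares of the Lagrange polynomials $A_0(z)/(A_0'(k)(z-k))$ for those other even $k$. Then $\deg Q\le2m$, and $Q=2$ at all even nodes. By (2.1), the restriction $p'$ of $bQ$ to the odd nodes is a probability distribution with $F_{b^0}-F_{p'}=HQ$. So $p'$ is adjacent to $b^0$. Furthermore,
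$$\sigma\,(F_{r^0_\eta}-F_{p'})\ge(1-2\eta)|H|+|H|h^2+\eta R|G_0|-C\eta\nu.\tag{4.6}$$

For $|\xi|\le2\sqrt n$, Stirling's formula gives $|H|\ge\pi b(z)\ge c\nu$. Thus (4.6) is nonnegative there when $\eta$ is a small constant.

For $|\xi|\ge2\sqrt n$, the terms of the sum defining $h$ have one sign, and $|z-k|\le2|\xi|$. For $k\in E$, Stirling's formula gives
$$\frac{2^{-n}n!}{A_0'(k)^2}=b(k)(n-k)\alpha_0(k)\ge\frac c{\sqrt n}.$$
Since $|E|\ge\sqrt n-1$ and $|H|A_0^2=2^{-n}n!\,z|G_1|$, we get $|H|h^2\ge cz|G_1|\nu$. Using $z|G_0G_1|\ge1/n$ and the arithmetic–geometric mean inequality,
$$|H|h^2+\eta R|G_0|\ge c\sqrt\eta\,\nu.$$
So (4.6) is nonnegative here too, for a small constant $\eta$. ∎

Proposition 2.1 turns these chains into an algorithm. The parity of the profile alternates from one query to the next.

**Patient Learning**

1. Pass from $\delta_0$ to $p^0_1$ by Proposition 4.2.
2. In the first family, move from $\lambda=1$ to $\lambda=L$ by the steps of Proposition 3.1(i), and then to $\lambda=\infty$ by those of Proposition 3.1(ii).
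3. In the second family, move from $y=\infty$ to $y=\sqrt n$ by the steps of Proposition 3.1(ii).
4. Pass to $b^0$ by Proposition 4.2.
5. Measure to obtain the pair consisting of $a$ and its complement $\bar a$. Query one of the two strings to decide which is $a$.

**Theorem 4.3.** *For $n$ of either parity, MAJORITY can be learned with certainty from $L/\pi+O(\ell)$ membership queries.*

*Proof.* Proposition 4.1 justifies steps 2 and 3. The first part of step 2 costs $O(\ln L)$ queries. Its second part, and step 3, each cross an interval of labels of length at most $L/2$. Each therefore costs at most $L/(2\pi)+O(\ell)$ queries. For the profile $b^0$, the inner product $\langle\psi_a|\psi_{a'}\rangle$ is $1$ if $a'\in\{a,\bar a\}$ and $0$ otherwise. This justifies step 5.

For even $n$, learn the string $(a,0)$ instead. Its oracle can be simulated with one query, since $m_{(a,0)}(x,0)=m_a(x)$ and $m_{(a,0)}(x,1)=1-m_a(\bar x)$. ∎

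## 5. A speed limit

We now allow $n$ of either parity, and a stronger teacher. A *distance query* asks whether $\mathrm{wt}(a-x)\le r$, with both $x$ and $r$ chosen in superposition. Membership queries have $r=\lfloor n/2\rfloor$, and equivalence queries have $r=0$.

Fix any algorithm making distance queries, with measurements deferred, and let $p_t$ be its profile after $t$ queries. We measure progress by
$$\gamma(\xi)=\frac12\ln\frac{B-\xi^2}{A+\xi^2}+\text{constant},\qquad A=nL^{10},\quad B=(J+L^{10})^2,$$
where the constant makes $\gamma(\pm J)=0$. Then $0\le\gamma\le L$ on $[-J,J]$. For $|\xi|\le\sqrt A$ we have $\gamma\ge L'$, where $L'=L-O(\ln L)$. Regard $\gamma=\gamma(k-J)$ as a random variable under $p_t$, and write $\Pr_t$ for probabilities and $\langle g\rangle_t$ for the mean of $g(\gamma)$.

The next inequality shows that the law of $\gamma$ obeys essentially the constraint of §3.

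**Proposition 5.1.** *Let $\omega:\mathbb R\to[0,1]$ be measurable, let $f$ be a primitive of $\omega*\Lambda'$, and let $\chi=\omega*\operatorname{sech}$. Uniformly in $\omega$ and in $|\eta|\le1$,*
$$\langle f\rangle_{t+1}-\langle f\rangle_t\le\tfrac12\bigl(e^\eta\langle\chi\rangle_t+e^{-\eta}\langle\chi\rangle_{t+1}\bigr)+O(L^{-5}).$$

*Proof.* Operations independent of $a$ preserve the profile. In a basis diagonalizing the query, each amplitude is a function of $a$ that is either unchanged or multiplied by a translate of $-U_r$. Translations commute with $K$, and both $K$ and $U_r$ preserve sectors. It therefore suffices to compare a unit vector $\phi$ in one sector with $U\phi$, where $U=U_r$.

Let the sector have dimension $N+1$. Choose axes so that $K-J$ and $W-J$ are the third and first components of the spin. Let $|\Omega\rangle$, $\Omega\in S^2$, be the spin coherent states [12]. With $d\Omega$ the uniform probability measure, put
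$$\mathrm{Op}(F)=(N+1)\int F(\Omega)\,|\Omega\rangle\langle\Omega|\,d\Omega.$$
For a function $g$ on $\mathbb R$, write $g^\circ(\Omega)=g(\gamma(N\Omega_3/2))$.

We first compare $\mathrm{Op}(g^\circ)$ with $g(\gamma(K-J))$. Index the eigenvectors of $K$ in the sector by $j=0,\dots,N$, so that $K-J$ has eigenvalue $\xi=j-N/2$. With $\beta=(1+\Omega_3)/2$ we have $|\langle j|\Omega\rangle|^2=\binom Nj\beta^j(1-\beta)^{N-j}$. Hence $\mathrm{Op}(g^\circ)$ is diagonal, with entries $\mathbb E\,g(\gamma(\xi'))$, where $\xi'=N(\beta-\frac12)$ and $\beta$ has the law $\mathrm{Beta}(j+1,N-j+1)$.

Set $d(\xi)=J+L^{10}-|\xi|$. The mean and variance of the beta law give
$$\mathbb E(\xi'-\xi)^2\le\min(j,N-j)+2\le d(\xi).$$
Also $|\gamma'|\le1/d+1/\sqrt A\le2L^{-5}d^{-1/2}$. Integrating,
$$|\gamma(\xi')-\gamma(\xi)|\le4L^{-5}\bigl|\sqrt{d(\xi')}-\sqrt{d(\xi)}\bigr|\le4L^{-5}|\xi'-\xi|/\sqrt{d(\xi)}.$$
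Since $|f'|\le1$ and $|\chi'|\le2$, it follows that
$$\|\mathrm{Op}(g^\circ)-g(\gamma(K-J))\|\le8L^{-5}\qquad(g=f,\chi).\tag{5.1}$$

Next, on each circle $\Omega_1=\text{constant}$, write $N\Omega_3/2=R\cos\vartheta$ with $0\le R\le J$. Let $\tilde F$ denote the harmonic conjugate of $F$ in the variable $\vartheta$. We claim that for $F=f^\circ$,
$$|\tilde F|\le\chi^\circ/2.\tag{5.2}$$
By integration against $\omega(s)\,ds$, it suffices to show that the conjugate of $F_s=\Lambda(\gamma-s)$ is bounded by $\frac12\operatorname{sech}(\gamma-s)$. The constant in $\gamma$ only translates $s$, so we omit it. Put $Y=R^2\cos^2\vartheta$ and $P(Y)=B-Y+e^{2s}(A+Y)$. Then $F_s=(B-Y)/P(Y)$. With $\mathsf a=\sqrt{P(R^2)}$ and $\mathsf b=\sqrt{P(0)}$, this is
$$F_s=\text{constant}-\frac{e^{2s}(A+B)R^2}{\mathsf a^2\mathsf b^2}\operatorname{Re}\frac{\mathsf a\cos\vartheta}{\mathsf a\cos\vartheta-\mathrm i\mathsf b\sin\vartheta}.$$
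The last fraction, as a function of $e^{\mathrm i\vartheta}$, extends analytically to the unit disc and is real at its centre. Consequently
$$|\tilde F_s|=\frac{e^{2s}(A+B)\sqrt{Y(R^2-Y)}}{\mathsf a\mathsf b\,P(Y)}.$$
Now $\mathsf b^2\ge B$ and $\mathsf a^2\ge e^{2s}(A+R^2)$, while
$$\frac YB\le\frac{A+Y}{A+B},\qquad\frac{R^2-Y}{A+R^2}\le\frac{B-Y}{A+B}.$$
Thus $|\tilde F_s|\le e^s\sqrt{(A+Y)(B-Y)}/P(Y)=\frac12\operatorname{sech}(\gamma-s)$, proving (5.2).

Finally, write $\phi=\phi_++\phi_-$ with $U\phi_\pm=\pm\phi_\pm$. By covariance under rotations about the first axis, a matrix element of $\mathrm{Op}(F)$ between eigenvectors of $W$ involves only one Fourier mode in $\vartheta$, given by the difference of the eigenvalues. Between $\phi_+$ and $\phi_-$ all these differences have the same sign. Hence
$$\langle\phi_+|\mathrm{Op}(\tilde F)|\phi_-\rangle=\pm\mathrm i\,\langle\phi_+|\mathrm{Op}(F)|\phi_-\rangle.$$
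It follows that
$$\begin{aligned}
\bigl|\langle U\phi|\mathrm{Op}(F)|U\phi\rangle-\langle\phi|\mathrm{Op}(F)|\phi\rangle\bigr|
&=4\bigl|\operatorname{Re}\langle\phi_+|\mathrm{Op}(F)|\phi_-\rangle\bigr|
=2\bigl|\operatorname{Im}\langle U\phi|\mathrm{Op}(\tilde F)|\phi\rangle\bigr|\\
&\le(N+1)\int\chi^\circ\,|\langle\Omega|\phi\rangle|\,|\langle\Omega|U\phi\rangle|\,d\Omega.
\end{aligned}$$
The inequality $2xy\le e^\eta x^2+e^{-\eta}y^2$ and (5.1) complete the proof. ∎

**Remark.** This is an adversary argument in the sense of Ambainis [13]. Replacing a symbol by its conjugate is the elementary half of Nehari's theorem [14]. The exponential tails used next are in the spirit of Špalek's multiplicative adversary [15].

**Corollary 5.2.** *For $0\le t_0\le t\le t_0+L$ and $y\ge0$,*
$$\Pr\nolimits_t\bigl(\gamma\ge\pi(t-t_0)+y\ell\bigr)\le(1+C/\ell)\bigl(1-p_{t_0}(0)\bigr)+Ce^{-y}+CL^{-4}.$$

*Proof.* Take $\omega(s)=\ell^{-1}\Lambda'(s/\ell)$, and choose $f$ with $f(-\infty)=0$. We have $|\omega'|\le2\omega/\ell$ and $|\omega''|\le4\omega/\ell^2$. By Taylor's theorem, convolution with an even probability density that is $O(e^{-|s|})$ multiplies $\omega$ by $1+O(\ell^{-2})$. Thus, for $v=\pi+C\ell^{-2}$ with $C$ large enough,
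$$f(s+v/2)-f(s-v/2)\ge\tfrac12\bigl(\chi(s+v/2)+\chi(s-v/2)\bigr).$$
With $h=f+\chi/2$, this says that $h(s-v)\le f(s)-\chi(s)/2$. Apply Proposition 5.1, with $\eta=0$, to successive translates of $\omega$. We obtain
$$\langle h(\cdot-v(t-t_0)-y\ell/2)\rangle_t\le\langle h(\cdot-y\ell/2)\rangle_{t_0}+O(L^{-4}).$$
Now $0\le h\le1+C/\ell$ and $h(-y\ell/2)\le Ce^{-y}$, while $h\ge1-Ce^{-y}$ on $[y\ell/2,\infty)$. This proves the assertion with $v$ in place of $\pi$. Since $(v-\pi)L=O(\ell)$, replacing $v$ by $\pi$ only changes $C$. ∎

**Proposition 5.3.** *An algorithm making $T$ queries identifies a uniformly random $a$ with probability at most $\Pr_T(\gamma\ge L')+O(L^{-4})$.*

*Proof.* Let $\{\Pi_a\}$ be the final projective measurement. Put $\Pi=\sum_a|a\rangle\langle a|\otimes\Pi_a$, where $|a\rangle\in\mathcal H$ is the normalized indicator of $a$. The success probability is $\|\Pi\psi\|^2$, where $\psi$ is the function $a\mapsto\psi_a$.

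Let $E$ project onto $|K-J|>\sqrt A$. The $\Pi_a$ are mutually orthogonal and $|a\rangle$ has profile $b$. So Hoeffding's inequality [16] gives
$$\|\Pi E\Pi\|\le\max_a\langle a|E|a\rangle\le2e^{-2L^{10}}.$$
Hence $\|\Pi\psi\|\le\|(1-E)\psi\|+2e^{-L^{10}}$, and $\|(1-E)\psi\|^2\le\Pr_T(\gamma\ge L')$. ∎

## 6. The MAJORITY problem

The speed limit determines the leading term. The second term arises because a student who stays near that limit must keep $\gamma$ concentrated, and a concentrated distribution cannot move at full speed.

**Theorem 6.1.** *(a) The least number of queries with which MAJORITY can be learned with certainty is*
$$\frac1\pi\ln n+\Theta\bigl((\ln n)^{1/3}\bigr).$$
*This holds for membership queries alone, for membership and equivalence queries together, and for arbitrary distance queries.*

*(b) For $y\ge0$, an algorithm making at most $L/\pi-y\ell$ distance queries has average success probability $O(e^{-y}+L^{-4})$. Hence, for every fixed positive success probability, the complexity is $\frac1\pi\ln n+O((\ln n)^{1/3})$.*

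*Proof.* Part (b) follows from Corollary 5.2 with $t_0=0$, Proposition 5.3 and Theorem 4.3. The upper bound in (a) is Theorem 4.3.

For the lower bound in (a), suppose that $T$ distance queries succeed with certainty. We may assume $\pi T\le L+\ell$. Let $\bar\gamma_t$ be the mean of $\gamma$ at time $t$, and define the *delay*
$$d_t=\pi-(\bar\gamma_{t+1}-\bar\gamma_t).$$
Proposition 5.1 with $\omega=1$ and $\eta=0$ gives $d_t\ge-O(L^{-5})$. Proposition 5.3 gives $\bar\gamma_T\ge L-O(\ln L)$. Thus $T\ge L/4$ and $\sum_{t<T}d_t\le2\ell$. It follows that $\pi t-\bar\gamma_t\le3\ell$ for every $t\le T$.

Integrating Corollary 5.2 over $0\le y\le L/\ell$ shows that $(\gamma-\pi t)_+$ has mean $O(\ell)$ at time $t$. So $|\gamma-\pi t|$ has mean $O(\ell)$ as well. Fix $t<T$, and put
$$g(s)=\Lambda\bigl((s-\pi t)/\ell\bigr),\qquad\Delta=\langle g\rangle_{t+1}-\langle g\rangle_t.$$
By Markov's inequality, $\langle\ell g'\rangle_t\ge c_0$ for an absolute constant $c_0>0$.

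Apply Proposition 5.1 with $\omega=1-\ell g'$ and $\eta=0$. Here $f(s)=s-\ell g(s)+O(\ell^{-1})$ and $\chi=\pi-\pi\ell g'+O(\ell^{-2})$. We obtain
$$\ell\Delta\ge\frac\pi2c_0-d_t-O(\ell^{-1})\ge c_0-d_t.\tag{6.1}$$

Now let $\eta=c_0/(2\ell)$. Apply the proposition to $\omega=g$ with parameter $\eta$, and to $\omega=1-g$ with parameter $-\eta$, and add. The two functions $f$ sum to $s$, up to a constant. The two functions $\chi$ sum to $\pi$, and the first of them is $\pi g+O(\ell^{-2})$. The result is
$$\pi-d_t\le\pi\cosh\eta-\pi\Delta\sinh\eta+O(\ell^{-3}).\tag{6.2}$$

If $d_t\le c_0/2$, then (6.1) gives $\Delta\ge\eta$, and (6.2) gives $d_t\ge\frac\pi2\eta^2-O(\ell^{-3})\ge\eta^2$. If $d_t>c_0/2$, then $d_t\ge\eta^2$ trivially. Summing over $t$,
$$\pi T=\bar\gamma_T+\sum_{t<T}d_t\ge L-O(\ln L)+\frac{c_0^2L}{16\ell^2}\ge L+c\ell.\qquad∎$$

## 7. Hamming balls of any radius

For an integer $0\le r<n/2$, consider the concepts "lies within distance $r$ of $a$". They form an analogue on the cube of the BATTLESHIP problem of [5]. The case $r=0$ is Grover's problem, and for odd $n$ the largest radius gives MAJORITY. Let $\sin^2\theta$, with $0<\theta\le\pi/4$, be the fraction of the cube that a ball occupies.

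**Theorem 7.1.** *Let $r$ depend arbitrarily on $n$.*

*(a) For fixed $\beta\in(0,\pi/2]$, learning $a$ with probability at least $\sin^2\beta-o(1)$ requires at least*
$$(1-o(1))\Bigl(\frac\beta{2\theta}+\frac1\pi\ln n\Bigr)$$
*membership and equivalence queries.*

*(b) Probability $1-o(1)$ is attained with $(1+o(1))\frac\pi{4\theta}+O(\ln n)$ membership queries.*

*In particular, the bounded-error complexity is $\Theta(1/\theta+\log n)$.*

*Proof.* (a) We begin with the familiar bound on the rate of a Grover rotation (compare [2]). Write $p_t(0)=\cos^2\beta_t$ with $0\le\beta_t\le\pi/2$, and let $E_0$ project onto the constants in $\mathcal H$. Each branch $U$ of a query changes signs on a set of density at most $\sin^2\theta$. So $E_0UE_0$ is $E_0$ times a scalar at least $\cos2\theta$, and $\|E_0U(1-E_0)\|\le\sin2\theta$. Hence $\cos\beta_{t+1}\ge\cos(\beta_t+2\theta)$, which gives $\beta_t\le2\theta t$.

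Let the algorithm make $T$ queries, and put $t_0=T-\lfloor L/\pi-\sqrt L\rfloor$. Theorem 6.1(b) shows that $t_0\ge0$. Proposition 5.3 and Corollary 5.2, with $y=\sqrt L/\ell$, bound the success probability by $\sin^2\beta_{t_0}+o(1)$. Therefore $2\theta t_0\ge\beta-o(1)$, which proves (a).

(b) Since $\theta$ is known, exact amplitude amplification finds a point of the ball with $\pi/(4\theta)+O(1)$ queries [17, §2.1]. Its complement lies outside the ball. Binary search along a shortest path between the two finds a string $y$ with $\mathrm{wt}(a-y)=r$, using $O(L)$ queries. Querying $y$ with one bit flipped then reveals that bit of $a$.

If $n/2-r>n^{0.55}$, Hoeffding's inequality gives $n=o(1/\theta)$, so we can afford to read all the bits in this way.

Otherwise, put $n_i=\lceil n^{(2/3)^i}\rceil$ for $1\le i\le q$, where $q$ is the first index with $n_q\le L$. Partition the coordinates at random into blocks $I_1,\dots,I_q$ of these sizes, and a block $I_0$ containing the remaining $n_0$. Let $r_i$ be the distance between $a$ and $y$ on $I_i$. Hoeffding's inequality for sampling without replacement [16] shows that, with probability $1-o(1)$,
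$$|r_i-n_i/2|\le n_i^{0.6}\quad\text{for all }i.$$

Read $I_q$ bit by bit. Once $a$ is known on $I_{i+1}$, altering $y$ there changes its distance from $a$ by any desired integer of absolute value at most $n_{i+1}/3$. For any string $x$ on $I_i$ and any integer $|e|\le n_{i+1}/3$, one query therefore tells whether $x$ is within distance $r_i+e$ of $a$ on that block. Taking $x$ to be the complement of $y$, binary search in $e$ finds $n_i-2r_i$. The choice $e=\lfloor n_i/2\rfloor-r_i$ then supplies the MAJORITY oracle on $I_i$, and Theorem 4.3 learns the block. These stages cost $O(L+\sum_i\ln n_i)=O(L)$ queries in all. ∎

## 8. Conclusion

We have replaced the $O(\sqrt n)$ bound of [5] for MAJORITY by $\frac1\pi\ln n+\Theta((\ln n)^{1/3})$, and have removed both the equivalence oracle and the possibility of error. The leading constant is the one established for ordered search by Høyer, Neerbek and Shi [3] and Carolan and Childs [4]. Here it is the sum of two equal costs, one for spreading the Fourier profile and one for concentrating it. Our results concern queries only; we have not given efficient circuits, as [9] does for hidden sets.

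Two constants remain undetermined. For general radii, Theorem 7.1(b) does not attain the coefficient of $\ln n$ that appears in part (a). We expect the lower bound to be the truth.

**Conjecture 1.** For every radius, $(1+o(1))\bigl(\frac\pi{4\theta}+\frac1\pi\ln n\bigr)$ membership queries learn a Hamming ball with probability $1-o(1)$.

For MAJORITY itself, we have found the order of the second term but not its coefficient.

**Conjecture 2.** If $T(n)$ is the least number of queries that learn MAJORITY with certainty, then $\bigl(T(n)-\frac1\pi\ln n\bigr)/(\ln n)^{1/3}$ converges.
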